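# Optimality of the Ellipsoid Method for Gaussian Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence-weighted (CW) learning and its second-order relatives summarize past examples by a Gaussian over weight vectors, which they update by a rule that does not depend on the choice of coordinates. We determine the best mistake bound that any deterministic rule of this kind can have. In dimension $d$ and for margins $\gamma\le d^{-O(1)}$, it is $\Theta(d^2\log(1/\gamma))$. This is attained by the ellipsoid method and exceeds the unrestricted optimum by a factor of order $d$. The lower bound allows unlimited computation, unlimited scalar memory and $d^{0.99}$ stored vectors. For quasi-polynomially small margins it allows $d/\log^2 d$ vectors, whereas $d$ vectors remove the gap. Corresponding limits follow for cutting-plane methods and for Gaussian filters in online logistic regression.

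## 1 Introduction

Second-order online classifiers keep a weight vector together with a matrix that records how far each direction can be trusted. The second-order perceptron [5], CW learning [8, 6], its successors [7, 24] and assumed density filtering [21] all follow this design. Each replaces the past data by one Gaussian, and they differ in how a new example modifies it.

Crammer, Dredze and Pereira [6] derived the exact CW update, proved that it is invariant to scaling, and bounded its mistakes. Their bound involves the algorithm's own iterates and final covariance, so it does not say what a Gaussian summary can guarantee in terms of the data. On data with margin $\gamma$ in $\mathbb R^d$, the perceptron makes at most $1/\gamma^2$ mistakes [19], while a learner that tracks the whole version space makes $O(d\log(1/\gamma))$ [14]. Could a well-chosen Gaussian update match the latter?

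We show that none can. Our main theorem is a lower bound of $\Omega(d^2\log(1/\gamma))$ for every deterministic update that commutes with linear changes of coordinates. The ellipsoid method is such an update and matches the bound. Storing almost $d$ additional vectors, such as past examples, does not improve the order. To our knowledge, the best lower bound previously available for this class was the $\Omega(d\log(1/\gamma))$ that holds for all algorithms.

The obstruction is symmetry. Our learners hold exact real numbers and have memory of unbounded size. They may use any confidence schedule, forget at any rate, and let the target leave their confidence ellipsoid. The theorem does not cover randomized updates, or rules tied to a basis, such as diagonal CW.

We first define the class and reduce all its updates to a common linear form. We then state the mistake bounds, give two applications and discuss earlier work. The main proofs are in the appendix.

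## 2 Gaussian Learners

In round $t$ the learner sees $x_t\in\mathbb R^d$, announces a probability for the label $+1$, and receives $y_t\in\{-1,+1\}$. The round is a *mistake* if $y_t$ was given probability at most $1/2$. For forecasts in $\{0,1\}$ this is the usual notion. A sequence is *$\gamma$-separable* if all $\|x_t\|\le1$ and some $w$ with $\|w\|\le 1$ has $y_t(w\cdot x_t)\ge\gamma$ for all $t$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

A *state with $k$ vectors* is a tuple $S=(\Sigma,\mu_1,\dots,\mu_k,\omega)$. Here $\Sigma$ is positive definite, $\mu_j\in\mathbb R^d$, and the register $\omega$ ranges over an arbitrary set. An invertible matrix $A$ acts on states by
$$A\cdot S=(A\Sigma A^\top,A\mu_1,\dots,A\mu_k,\omega).$$

**Definition 1** *A Gaussian learner with $k$ vectors consists of an initial state, a forecast $f(S,x)\in[0,1]$ and an update $F(S,x,y)$, such that for every invertible $A$,*
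$$f(A\cdot S,A^{-\top}x)=f(S,x),\qquad F(A\cdot S,A^{-\top}x,y)=A\cdot F(S,x,y).\tag{1}$$

The initial state is arbitrary, no regularity of $f$ or $F$ is assumed, and the learner may know $\gamma$. A stored instance $x$ is represented by the vector $\Sigma x$.

With $k=1$, the definition includes every update of the form
$$\mu'=\mu+\alpha y\Sigma x,\qquad \Sigma'=\lambda\,(\Sigma-\beta\,\Sigma xx^\top\Sigma),\tag{2}$$
where $\alpha,\beta,\lambda$ depend on the present and past values of $y$, $\mu\cdot x$ and $x^\top\Sigma x$. This covers the perceptron and the full-covariance versions of the second-order algorithms named above.

## 3 Update Rule

We now show that, on suitable instances, every update satisfying (1) acts as a linear system whose coefficients are known in advance.

### 3.1 Frames

Let $n=d-k\ge2$. A *frame* for $S$ is an invertible matrix $M$ such that $M\Sigma M^\top$ is a multiple of $I$ and the last $n$ rows of $M$ are orthogonal to every $\mu_j$. A suitable rotation of $\Sigma^{-1/2}$ is a frame. We call the first $k$ rows the *bank*, the last $n$ rows the *pool*, and the state $M\cdot S$ the *view*.

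The adversary uses two moves.

- To *rotate* is to multiply a set of pool rows on the left by an orthogonal matrix. The result is a frame for the same state, with the same view.
- To *feed* a pool row $x$ at scale $\tau>0$ is to present the example $(y\tau x,y)$, for a label $y$ of the adversary's choice. Its margin under $w$ is $\tau(w\cdot x)$ for either label.

### 3.2 Linear Form of the Update

**Lemma 2** *For every view and scale there are a label $y$ and an invertible $(k+1)\times(k+1)$ matrix $G$ with the following properties. Feeding a pool row $x$ with label $y$ causes a mistake. A frame for the new state is obtained by replacing the bank $U$ and the row $x$ by*
$$\begin{pmatrix}U'\\x'\end{pmatrix}=G\begin{pmatrix}U\\x\end{pmatrix}\tag{3}$$
*and keeping the other rows. The new view depends only on the old view and the scale.*

**Proof:** Rotate so that $x$ is the last row, and let $\bar S=M\cdot S$. In these coordinates the instance is $y\tau e_d$. Reflection in the last coordinate fixes $\bar S$, so $f(\bar S,\tau e_d)=f(\bar S,-\tau e_d)$. Choose a label $y$ to which this common forecast gives probability at most $1/2$.

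By (1), the state $\bar S'=F(\bar S,y\tau e_d,y)$ is fixed by all orthogonal maps of coordinates $k+1,\dots,d-1$. Its vectors therefore vanish on those coordinates. Its covariance is block diagonal, with a block $\lambda'I$ on them. Choose $G$, acting on the other $k+1$ coordinates, so that the other block also becomes $\lambda'I$ and the $k$ vectors vanish on coordinate $d$. Then $GM$ is a frame for the new state, with view $G\cdot\bar S'$. ■

We call $x'$ the *returned* row. Once the scales are fixed, so are all the matrices $G$, whatever rotations are made. To force many mistakes, it therefore suffices to choose rotations that keep every fed row on the positive side of one vector $w$, with a margin.

## 4 Analysis

We recall two classical upper bounds, then state the lower bounds.

### 4.1 Upper Bounds

The ellipsoid method starts from $\mu=0$, $\Sigma=4I$ and predicts with the sign of $\mu\cdot x$. On a mistake it applies (2) with
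$$\alpha=\frac1{(d+1)\sqrt{x^\top\Sigma x}},\qquad\beta=\frac2{(d+1)\,x^\top\Sigma x},\qquad\lambda=\frac{d^2}{d^2-1}.$$
The ellipsoid with center $\mu$ and matrix $\Sigma$ always contains the ball of radius $\gamma$ about $w$. Each update multiplies its volume by at most $e^{-1/(2d+2)}$ [4]. So this Gaussian learner, with one vector, makes at most $2d(d+1)\log(2/\gamma)$ mistakes, as in [14].

With $k=d$, a learner can store a fixed basis. The coordinates $\mu_j\cdot x$ are then invariants, so the register can simulate any deterministic algorithm. This gives $O(d\log(2/\gamma))$ mistakes [14].

### 4.2 Lower Bounds in the Mistake Bound Model

Our main result says that the first of these bounds is optimal until $k$ is nearly $d$.

**Theorem 3** *There are absolute constants $c,C,d_0>0$ such that the following holds. Let*
$$d\ge d_0,\qquad 1\le k\le \frac d{\log^2d},\qquad h=\left\lceil\frac{6\log d}{\log(d/k)}\right\rceil,\qquad 0<\gamma\le d^{-Ch}.$$
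*For every Gaussian learner with $k$ vectors there is a $\gamma$-separable sequence of length at least*
$$c\,d^2\log(1/\gamma)$$
*on which every round is a mistake. Each instance is orthogonal to all the vectors that the learner stores in that round.*

The proof is in the appendix. For $k\le d^{1-\varepsilon}$ we have $h\le\lceil6/\varepsilon\rceil$, so an inverse-polynomial margin suffices. The condition $\gamma\le e^{-C\log^2d}$ suffices for all admissible $k$. We have not tried to optimize the constants.

To see where $d^2$ comes from, consider a pool $P$ and its vector of margins $Pw$. The adversary usually feeds a direction nearly orthogonal to $Pw$. With probability about $1/d$, it feeds the direction of $Pw$ itself. These rare choices let the margins share in any expansion that the learner applies to the pool. Keeping all margins positive requires a bias of order $1/d$, which costs only a fraction of order $1/d^2$ of $\|Pw\|^2$ per round. The main difficulty is the bank, which can retain old inputs and release them much later with arbitrary amplification. We handle it by merging its contributions along a tree of time intervals.

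Our second theorem treats larger margins. It uses the normalized margin, as does the comparison with the perceptron in [6].

**Theorem 4** *There is an absolute constant $c>0$ such that the following holds for $d\ge9$, $1\le k\le d/8$ and $0<\gamma\le c/\sqrt d$. For every Gaussian learner with $k$ vectors whose initial covariance is a multiple of $I$, there are a unit vector $w$ and at least*
$$c\min\{1/\gamma^2,\ d^2/k\}$$
*examples with $y_t(w\cdot x_t)\ge\gamma\|x_t\|>0$ on which every round is a mistake.*

Thus, for $1/d\le\gamma\le c/\sqrt d$, no such learner with one vector improves by more than a constant factor on the perceptron run on normalized inputs. At $\gamma=1/d$ it makes $\Omega(d^2)$ mistakes, although $O(d\log d)$ is possible without the restriction.

## 5 Applications

In both corollaries, $d,k,h,C$ are as in Theorem 3.

**Cutting planes.** Consider a method that searches a convex set $K$ by querying $\mu_1$. If $\mu_1\notin K$, an oracle returns some $x$ with $x\cdot(u-\mu_1)>0$ for all $u\in K$. The answer need not be normalized and may depend on the round. The method then applies an update $F_0(S,x)$ that is equivariant as in (1). Examples are the ellipsoid method with any schedule of steps and dilations, and Shor's space-dilation updates [22] driven by these answers.

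**Corollary 5** *For $\gamma\le d^{-Ch}$, every such method with $k$ vectors needs $\Omega(d^2\log(1/\gamma))$ queries in the worst case, even when $K$ is a ball of radius $\gamma/2$ centered in the unit ball.*

**Proof:** Apply Theorem 3 with $f\equiv1/2$ and $F(S,x,y)=F_0(S,yx)$, and center $K$ at $w$. Each $y_tx_t$ is a valid answer, since it is orthogonal to $\mu_1$ and positive on $K$. ■

**Logistic regression.** Bayesian averaging has log-loss regret $O(d\log(BT))$ over $T$ rounds, against logistic models of norm at most $B$ [12, 9]. Assumed density filters, extended Kalman filters and the algorithm of [10] keep a Gaussian in place of the posterior. They satisfy (1).

**Corollary 6** *For $B\ge d^{2Ch}$, every Gaussian learner with $k$ vectors has regret $\Omega(d^2\log B)$ on some sequence of length $T=\Theta(d^2\log B)$ with $\|x_t\|\le1$. Bayesian averaging has regret $O(d\log B)$ on that sequence.*

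**Proof:** Take $\gamma=B^{-1/2}$ and truncate the sequence of Theorem 3 to its guaranteed length. The learner loses at least $\log2$ per round, and the comparator $Bw$ loses at most $e^{-\sqrt B}$. ■

## 6 Related Work

Mistake bounds for the second-order perceptron [5], CW [6] and AROW [7] are data-dependent upper bounds for particular updates. Maass and Turán [14] connected online learning of halfspaces to convex feasibility, and Section 4.1 follows them.

The smallest ellipsoid containing a half-ball has relative volume $e^{-\Theta(1/d)}$ [4]. This classical fact limits the volume reduction of methods that enclose the entire half-ellipsoid at each step. It does not bound the mistakes of methods that shrink more aggressively or combine several cuts. The optimal number of queries is reached by Vaidya's method [23] and its faster descendants [11, 20], which keep a list of order $d$ cuts. Corollary 5 shows that an equivariant method cannot replace this list by an ellipsoid and $d/\log^2d$ vectors.

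Tradeoffs between memory and queries were proved by Marsden et al. [15] and strengthened in [3, 2, 16]. They concern arbitrary algorithms with fewer than $d^2$ bits, so they do not constrain an algorithm that stores a full covariance matrix.

Closest in spirit are the lower bounds for additive and rotation-invariant learners of Kivinen, Warmuth and Auer [13] and of Ng [18]. We take from them the idea of turning an algorithm's invariance against it. Their bounds are linear in $d$ and concern sparse targets. Our adversary is a resisting oracle in the sense of Nemirovski and Yudin [17], and our tree of merges follows the pattern of Bentley and Saxe [1].

## 7 Conclusion

For small margins, summarizing the past by a Gaussian in a coordinate-free way costs a factor of order $d$ in the worst-case number of mistakes. No deterministic update avoids this cost, and the ellipsoid method pays no more. It remains open whether randomized updates help, what happens between $d/\log^2d$ and $d$ stored vectors, and what the exact order is for margins between the ranges settled by Theorems 3 and 4.

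## Appendix: Proofs

### Theorem 3

The argument has four parts. We first build a *window*, which either amplifies the margins or lasts $\Omega(d^2)$ rounds. We then plan a *phase* consisting of many windows, and show that the plan can be carried out. Finally, we chain phases together.

#### A Single Window

A *schedule* is a fixed list of rotations and feeds acting on a designated set of pool rows.

**Lemma 7** *There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $1\le k\le c_0m$, $q=m+k+1\le n$, $\ell_0=\lfloor c_0m^2\rfloor$ and $v=e_1+e_2\in\mathbb R^q$. For every view and scale, there is a schedule on $q$ rows with $\ell\in[1,\ell_0]$ feeds at that scale, together with matrices $\mathsf X\in\mathbb R^{\ell\times q}$ and $\mathsf Y\in\mathbb R^{m\times q}$. In any frame with this view, if the designated rows are initially $P$, then the fed rows are $\mathsf XP$, and $m$ of the designated rows end as $\mathsf YP$. With $g=\|\mathsf Yv\|$:*

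1. *Every entry of $\mathsf Xv$ is at least $1/m$, and $\|\mathsf X\|_F\le C_0m$.*
2. *$\|\mathsf Y\|_F\le C_0\sqrt m\,g$.*
3. *Either $g\ge8$, or $g\ge1$ and $\ell=\ell_0$.*

**Proof:** We take $c_0$ sufficiently small, which also makes $m\ge1/c_0$ large. Call the first designated row the *reserve* $r_0$, the next $m$ the *working rows* $W_1$, and the last $k$ the *buffer* $Z$. Let $U$ be the initial bank. Step $t$ is specified by a unit vector $u_t\in\mathbb R^m$ and a number $s_t\in[0,1]$.

- Rotate the working rows $W_t$ so that one of them is $\tilde x_t=u_t^\top W_t$, and take it out.
- Rotate it with the reserve to obtain
$$x_t=s_tr_{t-1}+\sqrt{1-s_t^2}\,\tilde x_t,\qquad r_t=\sqrt{1-s_t^2}\,r_{t-1}-s_t\tilde x_t,\tag{4}$$
and feed $x_t$.
- By (3), the returned row and the $k$ buffer rows are fixed linear combinations of $U$, $Z$ and $x_1,\dots,x_t$. The coefficient matrix of $U$ has $k+1$ rows and $k$ columns. A fixed rotation therefore produces a row $o_t$ with coefficient zero on $U$. Add $o_t$ to the working rows, and keep the other $k$ rows as the buffer.

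The reserve and the working rows never involve $U$. We identify them with their coefficient vectors in $\mathbb R^q$ with respect to $P$. Then $\mathsf X$ has rows $x_t$, and $\mathsf Y=W_{\ell+1}$. The matrix with rows $o_t$ equals $L\mathsf X+\Gamma Z$, where $L$ is lower triangular and $\Gamma$ is a submatrix of an orthogonal matrix. Neither $L$ nor $\Gamma$ depends on the $u_t$ or the $s_t$.

*The length.* Let $L^{(t)}$ be the leading $t\times t$ block of $L$, and define
$$\chi(L)=\frac1m\sum_s\big(\|Le_s\|^2-1\big)_+ .$$
Let $\ell$ be the first $t$ at which one of the following holds, tested in this order:

$$\text{(A) }\ \|L^{(t)}\|>64,\qquad\text{(B) }\ \chi(L^{(t)})\ge130,\qquad\text{(C) }\ t=\ell_0 .$$

From now on $L=L^{(\ell)}$. Put $\ell'=\ell-1$ in case (A), and $\ell'=\ell$ otherwise. Then $\|L^{(\ell')}\|\le64$. Adding a row of norm at most $64$ raises $\chi$ by at most $64^2/m$, so $\chi(L^{(\ell')})\le131$.

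*The reserve.* In cases (B) and (C) let $a=\frac{18}m\mathbf 1\in\mathbb R^\ell$. Then $\|a\|\le18\sqrt{c_0}$ and $\|La\|\le1/4$.

In case (A), let $\phi^+,\phi^-$ be the positive and negative parts of a top unit right singular vector $\phi$ of $L$. The two vectors $\frac{18}m\mathbf 1+\frac14\phi^\pm$ differ by $\phi/4$. Hence one of them, which we take as $a$, has $\|La\|\ge\|L\|/8$.

In all cases $\|a\|\le1/2$. Set
$$s_t=a_t\Big(1-\sum_{j<t}a_j^2\Big)^{-1/2}\in[a_t,\,1.2a_t].$$
By (4), $\mathsf X=a\,r_0+A\tilde X$, where $\tilde X$ has rows $\tilde x_t$ and $A$ is a lower triangular submatrix of an orthogonal matrix. Since $A_{tt}=\sqrt{1-s_t^2}$, we have $\|Ae_t-e_t\|\le\sqrt2s_t\le2a_t$. The rows $o_t$ now form the matrix
$$\tilde L\tilde X+B,\qquad\text{where }\ \tilde L=LA,\quad B=La\,r_0+\Gamma Z .$$
Comparing columns gives
$$\big|\chi(\tilde L^{(\ell')})-\chi(L^{(\ell')})\big|\le\frac{4\cdot64^2}m\sum_ta_t\le2\cdot64^2\sqrt{c_0}\le1.\tag{5}$$

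*The directions.* We choose the $u_t$ at random and later fix one outcome. Write $p_t=W_tv=\|p_t\|\hat p_t$ with $\hat p_t$ a unit vector. Let $u'$ be a uniform unit vector orthogonal to $\hat p_t$. A *pass* sets $u_t=u'$. A *bet* sets $u_t=\zeta\hat p_t+\sqrt{1-\zeta^2}\,u'$, where, independently,
$$\zeta=1\ \text{ with probability }\tfrac1{m+1},\qquad\zeta=-\tfrac1m\ \text{ otherwise.}$$
Thus $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1/m$. Given the past, both moves satisfy $\mathbb Eu_t=0$ and $\mathbb Eu_tu_t^\top\preceq\frac2mI$. In particular, the $\tilde x_t$ are martingale differences.

*Second moments.* For $b\in\mathbb R^q$ put $\xi_t=\tilde x_tb$. With $\tilde L$ and $B$ truncated at $\ell'$, define for $0\le t\le\ell'$
$$\Phi_t(b)=\|W_1b\|^2-\sum_{s\le t}\xi_s^2+\Big\|Bb+\sum_{s\le t}\xi_s\tilde Le_s\Big\|^2 .$$
The first $t$ coordinates of the last vector are $o_1b,\dots,o_tb$. Writing $\nu_t$ for its remaining coordinates, we get
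$$\Phi_t(b)=\|W_{t+1}b\|^2+\|\nu_t\|^2,\tag{6}$$
$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\text{past}]=\big(\|\tilde Le_t\|^2-1\big)\,\mathbb E[\xi_t^2\mid\text{past}].\tag{7}$$
Since $\mathbb E[\xi_t^2\mid\text{past}]\le2\Phi_{t-1}/m$, (5) and (7) give $\mathbb E\Phi_t\le e^{264}\Phi_0$.

Sum this over the standard basis vectors $b$. The truncated $B$ has $\|B\|_F^2\le32^2+k$. Hence $\mathbb E\|W_t\|_F^2=O(m)$ for $t\le\ell'+1$, and $\mathbb E\|\tilde x_t\|^2=O(1)$ for $t\le\ell$. In case (A), orthogonality of martingale differences also gives $\mathbb E\|o_\ell\|^2=O(\|L\|^2)$. So, for any rule that chooses between bets and passes from the past,
$$\mathbb E\|\mathsf X\|_F^2=O(m^2),\qquad\mathbb E\|\mathsf Y\|_F^2=O(m+\|L\|^2).\tag{8}$$

*Cases (A) and (C).* Always pass. Then $\tilde Xv=0$, so $\mathsf Xv=a$ and $g^2=1+\|La\|^2$. In case (A), $g\ge\|L\|/8>8$. Markov's inequality applied to (8) gives an outcome with all three properties.

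*Case (B).* Take $b=v$. Bet at step $t$ if $\|\tilde Le_t\|>1$ and $\Phi_{t-1}<64$, and pass otherwise. Then $\Phi$ is a submartingale with $1\le\Phi_0\le17/16$, and it is constant once it reaches $64$. By (6), a bet has $|\xi_t|\le8$. Also $\sqrt{\Phi_t}\le\sqrt{\Phi_{t-1}}+64|\xi_t|$. Thus $\Phi_t\le\bar\Phi:=520^2$ throughout. We claim that
$$\Pr[\Phi_\ell\ge64]>1/(4\bar\Phi).\tag{9}$$

Suppose not. Then $\mathbb E\Phi_\ell\le64+1/4$, and $\mathbb E[\Phi_{t-1};\,\Phi_{t-1}<64]\ge3/4$ for each $t$. The block of $\tilde L$ with rows at least $t$ and columns less than $t$ has rank at most $2k+1$, because this dependence passes through the bank, the buffer and the reserve. Its squared Frobenius norm is therefore at most $(2k+1)64^2$. Since $\mathbb E\xi_s^2\le64/m$,
$$\mathbb E\|\nu_{t-1}\|^2\le\|La\|^2+(2k+1)64^3/m\le1/4 .$$
By (6), $\mathbb E[\|p_t\|^2;\,\Phi_{t-1}<64]\ge1/2$. Now (7) and (5) give $\mathbb E\Phi_\ell\ge1+\chi(\tilde L)/2\ge65.5$. This contradiction proves (9).

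On the event in (9), $g^2=\Phi_\ell\ge64$. Next, $\mathbb E|\xi_t|\le16/m$, so $\mathbb E\sum_ts_t|\xi_t|=O(c_0)$. Take $c_0$ small and $C_0$ large. By (8) and Markov's inequality, some outcome in that event satisfies both Frobenius bounds and has $\sum_ts_t|\xi_t|\le1/4$. For this outcome, (4) gives $r_tv\ge\sqrt3/2-1/4\ge1/2$ for all $t$. Since $\xi_t\ge-8/m$, we conclude that
$$x_tv\ge s_t/2-8/m\ge1/m .\qquad■$$

#### Planning a Phase

The next two parts prove the following lemma. Throughout, $d,k,h$ are as in Theorem 3 and $d_0$ is sufficiently large.

**Lemma 8** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose that the current pool $P_0$ and a vector $w$ with $\|w\|\le1$ satisfy $\|P_0w\|\ge\varepsilon\|P_0\|$, where $\varepsilon>0$. Then rotations and feeds can force at least $c_1hd^2\log d$ further mistakes, on examples with $\|x\|\le1$ and $y(w\cdot x)\ge\varepsilon d^{-C_1h}$.*

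Set
$$\rho_0=\lceil\log_2(24C_0)\rceil,\quad m=\Big\lfloor\frac d{2\rho_0+8}\Big\rfloor,\quad N=\big\lceil\sqrt{d/k}\,\big\rceil,\quad J=\lceil h\log d\rceil,$$
$$\delta=d^{-12h-2},\qquad\sigma=8^{-J}\delta,\qquad\kappa=\frac{\varepsilon\sigma}{6\sqrt d}.$$
Lemma 7 applies with this $m$. We have $\sigma\ge d^{-O(h)}$ and $N^h\ge d^3$. Since $k\le d/\log^2d$ and $h=O(\log d/\log\log d)$,
$$kh(N+\log d)=O(d/\log\log d).\tag{10}$$

*Windows.* We define numbers $R_j>0$ recursively, starting from $R_1=\|P_0w\|/2$. Window $j$ uses the scale $\tau_j=\kappa/(d^2R_j)$ and the schedule of Lemma 7 for the view at its start. Denote its data by $\mathsf X_j,\mathsf Y_j,g_j$. Its $q$ input rows $P_j$ will be chosen later, and for now we treat them as free symbols.

The phase ends with the first window that brings the number of feeds to at least $J\ell_0$. There are at most $J\ell_0\le d^3$ windows. Call a window *slow* if $g_j<8$. A slow window has length $\ell_0$, so at most $J$ windows are slow.

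*Blocks.* A *block of level $i$* is a set of windows $\{sN^i+1,\dots,(s+1)N^i\}$. The whole phase lies in one block of level $h$. A finished block *releases* some rows and *holds* others, as follows.

The block $\{j\}$ releases $Y_{\{j\}}=\mathsf Y_jP_j$ and holds its other $k+1$ rows.

When a block $I$ of level $i\ge1$ finishes, collect the rows held by its $N$ sub-blocks, processing lower levels first. By (3), these rows are fixed linear combinations of the $P_j$, $j\in I$, and of the bank at the start of $I$. A fixed rotation makes all but $k$ of them free of that bank. The block holds those $k$ rows and releases the rest, which have the form
$$Y_I=\sum_{j\in I}\Lambda_{Ij}P_j .$$
Put $D_I=\max_{j\in I}R_j\|\Lambda_{Ij}\|_F$, and complete the recursion by
$$R_{j+1}=\tfrac14\max\Big(\{g_jR_j\}\cup\{d^{-8}D_I:\ I\text{ has level}\ge1\text{ and ends at }j\}\Big).\tag{11}$$
By Lemma 2, the views, the schedules and all these coefficients are determined without knowing the $P_j$.

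*Avoiding cancellation.* Let $z_j=R_j(v+\eta_j)$, with the $\eta_j$ independent and uniform in $[-d^{-3},d^{-3}]^q$. Put $\beta_{\{j\}}=\mathsf Y_jz_j$, and $\beta_I=\sum_j\Lambda_{Ij}z_j$ at higher levels. For every outcome, Lemma 7 gives
$$\|z_j\|\le2R_j,\qquad(\mathsf X_jz_j)_t\ge\frac{R_j}{2m},\qquad\tfrac12g_jR_j\le\|\beta_{\{j\}}\|\le2g_jR_j .\tag{12}$$

For a finished block $I$ of level at least one, some entry of some $R_j\Lambda_{Ij}$ has modulus at least $D_I/d$. Condition on all random coordinates except the one that this entry multiplies. One coordinate of $\beta_I$ is then uniform on an interval of length at least $2d^{-4}D_I$. Hence $\Pr[\|\beta_I\|<d^{-8}D_I]\le d^{-4}$. There are at most $d^3$ such blocks, so we can fix the $\eta_j$ so that all of them satisfy
$$d^{-8}D_I\le\|\beta_I\|\le2d^3D_I .\tag{13}$$
The upper bound here is the triangle inequality.

#### Running the Phase

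Measure rows in the Euclidean norm $|x|_*^2=(w\cdot x)^2+\kappa^2\|x\|^2$. For a matrix, let $|\cdot|_*^2$ be the sum over its rows, so that $|QX|_*\le\|Q\|\,|X|_*$.

Let $J_j$ count the slow windows before window $j$, and set $\theta_j=8^{J_j}\sigma R_j$. By (11),
$$\theta_j\le\delta R_j,\qquad\theta_{j+1}\ge2\theta_j,\qquad\theta_{j+1}\ge g_j\theta_j/4,\qquad R_{j+1}\ge R_j/4 .\tag{14}$$

We show by induction that, before window $j$, the pool contains the following, apart from the held rows:

- a *carrier* row $\alpha_j\psi_j$, whose scalar factor satisfies $2R_j\le\alpha_j\le8d^{11}R_j$;
- $q$ further rows, forming a matrix $V$ with $|V|_*\le\theta_j$.

Initially, rotate $P_0$ so that $P_0w=2R_1e_1$, and write its first row as $2R_1\psi_1$. Then $w\cdot\psi_1=1$ and $\|\psi_1\|\le1/\varepsilon$, so $|\psi_1|_*\le2$. The other *initial* rows are orthogonal to $w$. Together they have norm at most $\kappa\sqrt d\,\|P_0\|\le\theta_1/3$.

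*Loading a window.* Rotate $V$ by an orthogonal matrix $O$. Then rotate the carrier together with $OV$, by an orthogonal matrix whose first column is $\big(z_j,\sqrt{\alpha_j^2-\|z_j\|^2}\big)/\alpha_j$. This yields one *remainder* row and $q$ rows
$$P_j=z_j\psi_j+\Xi_j,\qquad\Xi_j=QOV,\quad\|Q\|\le1,$$
where $Q$ does not depend on $O$. For uniformly random $O$, we have $\mathbb E|\mathsf Y_jQOV|_*^2=\|\mathsf Y_jQ\|_F^2|V|_*^2/q$. By Lemma 7 we can therefore choose $O$ so that
$$|\Xi_j|_*\le\theta_j,\qquad|\mathsf Y_j\Xi_j|_*\le C_0g_j\theta_j .\tag{15}$$
Run the schedule on $P_j$, and process the blocks that end at $j$.

*The next carrier.* For each such block $I$, including $\{j\}$, let $j_0$ be its first window and write $Y_I=\beta_I\psi_{j_0}+E_I$. Rotate $Y_I$ so that $\beta_I$ becomes $\|\beta_I\|e_1$, and call the resulting first row a *candidate*.

Take the candidate with the largest $\|\beta_I\|$ as the new carrier, with $\alpha_{j+1}=\|\beta_I\|$. By (11)–(13), $2R_{j+1}\le\alpha_{j+1}\le8d^{11}R_{j+1}$. For the chosen block,
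$$|\psi_{j+1}-\psi_{j_0}|_*\le|E_I|_*/\|\beta_I\| .\tag{16}$$

*The carrier barely turns.* Put $\Delta_i=d^{12i+1}\delta$. Let $I$ be a block of level $i$, possibly unfinished, with first window $j_0$. We claim that every $\psi_s$, $s\in I$, constructed so far is within $\Delta_i$ of $\psi_{j_0}$. We claim the same for the carrier just after $I$, if it comes from a block of level at most $i$.

We use induction on $i$. For $i=0$, (12), (15) and (16) give the bound $2C_0\delta\le\Delta_0$.

For $i\ge1$, only blocks of lower level end at the internal boundaries of $I$. Applying the claim to the $N$ sub-blocks in turn gives the bound $N\Delta_{i-1}$ for every carrier in question, except one that comes from $I$ itself. For that carrier,
$$E_I=\sum_{s\in I}\Lambda_{Is}\big(z_s(\psi_s-\psi_{j_0})+\Xi_s\big),\qquad|E_I|_*\le d^3D_I\,(2N\Delta_{i-1}+\delta).$$
By (13) and (16), its distance from $\psi_{j_0}$ is at most $d^{11}(2N+1)\Delta_{i-1}\le\Delta_i$. This proves the claim.

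Since $\Delta_h=1/d$, every carrier constructed so far satisfies
$$w\cdot\psi_s\ge1/2,\qquad|\psi_s|_*\le3 .\tag{17}$$

*Enough small rows remain.* The $m-1$ rows of $Y_{\{j\}}$ other than its candidate are called *light*. By (14) and (15), together they have norm at most $4C_0\theta_{j+1}$.

The remainder row and all other rows released at window $j$, except the new carrier, are called *heavy*. We bound them using (11), (12), (15) and (17).

- The remainder has norm at most $3\alpha_j+\theta_j\le100d^{11}R_{j+1}$.
- The candidate of $\{j\}$ has norm at most $7g_jR_j\le28R_{j+1}$.
- Each of the at most $h$ higher blocks has $|Y_I|_*\le7d^3D_I\le28d^{11}R_{j+1}$.

So the heavy rows of window $j$ together have norm at most $d^{12}R_{j+1}\le d^{12}\theta_{j+1}/\sigma$.

Leave light rows untouched for the next $\rho_0$ windows, and heavy rows for the next
$$\rho_1=\lceil\log_2(6d^{12}/\sigma)\rceil=O(h\log d)$$
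windows. After that, call them *rested*. Unused initial rows also count as rested. By (14), $\theta$ at least doubles in each window. Before window $j+1$, all rested rows together therefore have norm at most
$$\Big(\frac13+8C_0\,2^{-\rho_0}+\frac{2d^{12}}\sigma\,2^{-\rho_1}\Big)\theta_{j+1}\le\theta_{j+1}.$$

It remains to count them. At most $\rho_0m\le d/2$ light rows are waiting. In $\rho_1$ consecutive windows, at most $\rho_1/N^i+1$ blocks of level $i\ge1$ end, and each releases at most $N(k+1)$ rows. Each window adds at most two other heavy rows. So $O(k\rho_1+khN)$ heavy rows are waiting. At most $(h+1)N(k+1)$ rows are held.

By (10), at least $d/2-o(d)\ge q$ pool rows are rested. Any $q$ of them serve as the next $V$, which completes the induction.

*Margins.* A row fed in window $j$ has the form $x=(\mathsf X_jz_j)_t\,\psi_j+(\mathsf X_j\Xi_j)_t$. By (12), (15), (17) and $m\le d/8$,
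$$w\cdot x\ge R_j\Big(\frac1{4m}-C_0m\delta\Big)\ge\frac{R_j}d,\qquad\kappa\|x\|\le|x|_*\le7C_0mR_j\le d^2R_j .$$
The instance $y\tau_jx$ thus has norm at most $1$ and margin at least $\kappa/d^3\ge\varepsilon d^{-C_1h}$. The phase has at least $J\ell_0\ge c_1hd^2\log d$ feeds, each of which is a mistake. This proves Lemma 8. ■

#### Completing the Proof

Start with $w_0=0$ and $\gamma_0=1$. Suppose that after $i$ phases all instances have norm at most $1$ and margin at least $\gamma_i$ under $w_i$.

Let $P_0$ be the current pool and $u$ a top unit right singular vector of $P_0$. For one choice of sign, the vector $w_{i+1}=w_i\pm\frac{\gamma_i}2u$ satisfies $\|P_0w_{i+1}\|\ge\frac{\gamma_i}2\|P_0\|$. All earlier examples keep margin at least $\gamma_i/2$ under it.

Apply Lemma 8 with $\varepsilon=\gamma_i/2$, and put $\gamma_{i+1}=\frac12\gamma_id^{-C_1h}$. The lemma applies because $\|w_{i+1}\|\le\sum_{s\le i}\gamma_s/2\le1$.

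With $C=C_1+1$, the margin is still at least $\gamma$ after
$$\left\lfloor\frac{\log(1/\gamma)}{Ch\log d}\right\rfloor\ge\frac{\log(1/\gamma)}{2Ch\log d}$$
phases. These contain at least $\frac{c_1}{2C}d^2\log(1/\gamma)$ mistakes. Every instance is a multiple of a pool row, and so is orthogonal to the stored vectors. ■

### Theorem 4

Fix $\varepsilon\in[1/d,\,1/(3\sqrt d)]$. Since the initial covariance is a multiple of $I$, we can take an orthogonal matrix as the first frame. Let $w$ be its first pool row.

We maintain a matrix $P$ of $m$ *active* rows, initially the whole pool, and the ratio
$$\Lambda=\|P\|_F^2/\|Pw\|^2,$$
initially $n$. In each *sweep* we rotate $P$ to a matrix $X$ and feed its $m$ rows in order, at scale $1$. By Lemma 2, a fixed rotation of the returned rows makes $m-k$ of them free of the bank at the start of the sweep. These have the form $HX$, where $H\ne0$ does not depend on $X$. They become the active rows. We make $\lfloor\min\{n/(2k),\,1/(d\varepsilon^2)\}\rfloor\ge1$ sweeps, so $m\ge n/2$ throughout.

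Choose $b\in[0,1]$ so that the vectors $be_i+\varepsilon\mathbf 1\in\mathbb R^m$ have unit norm. Then $1-b^2\le2\varepsilon+m\varepsilon^2\le3d\varepsilon^2\le1/3$. The average of $\|H(be_i+\varepsilon\mathbf 1)\|^2$ over $i$ is
$$b^2\|H\|_F^2/m+(2b\varepsilon/m+\varepsilon^2)\|H\mathbf 1\|^2 .$$
So one of these vectors, which we call $z$, has $\|Hz\|^2\ge b^2\|H\|_F^2/m$.

Next we complete $z$ to an orthogonal matrix $[z\ W]$ with small entries. The discrete cosine matrix is orthogonal, has first column $\mathbf 1/\sqrt m$, and has entries of modulus at most $\sqrt{2/m}$. Multiply it on the left by $2aa^\top-I$, where $a$ is the unit vector along $z+\mathbf 1/\sqrt m$. The first column becomes $z$. Since $z\ge0$, we have $\|z+\mathbf 1/\sqrt m\|\ge\sqrt2$, and hence $|W_{ij}|\le3(z_i+m^{-1/2})$.

Rotate $P$ into one row $r$ with $w\cdot r=\|Pw\|$ and $m-1$ rows $P'$ that are orthogonal to $w$ and to each other. Set $X=zr+W\Pi P'$, where $\Pi$ is a signed permutation matrix. Averaging over $\Pi$ gives
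$$\mathbb E\|HX\|_F^2=\|Hz\|^2\|r\|^2+\frac{\|HW\|_F^2}{m-1}\|P'\|_F^2\le\frac{m\,\|Hz\|^2}{(m-1)\,b^2}\,\|P\|_F^2 ,$$
while $\|HXw\|=\|Hz\|\,\|Pw\|$. For some $\Pi$, the sweep therefore multiplies $\Lambda$ by at most $1+O(d\varepsilon^2)$. It follows that $\Lambda=O(d)$ throughout.

Row $i$ of $X$ has $w\cdot x_i=z_i\|Pw\|$. Because the rows of $P'$ are orthogonal, it also has $\|x_i\|\le4(z_i+m^{-1/2})\|P\|_F$. Using $z_i\ge\varepsilon$ and $\varepsilon\sqrt m\le1$, we obtain
$$\frac{w\cdot x_i}{\|x_i\|}\ge\frac\varepsilon8\sqrt{\frac m\Lambda}\ge c'\varepsilon$$
for an absolute constant $c'>0$.

Take $\varepsilon=\max\{\gamma/c',\,1/d\}$, which lies in the allowed range if $c\le c'/3$. The sweeps then force $\Omega(\min\{d^2/k,\,1/\gamma^2\})$ mistakes, all with normalized margin at least $\gamma$. ■
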